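\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.8in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathbb A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\bk}{\mathbf k}
\newcommand{\tr}{\operatorname{tr}}

\title{Regenerative Discounting Characterizes Monotone Equilibrium Values\\ in One-Dimensional Time-Inconsistent Drift Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

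\begin{document}
\maketitle

\begin{abstract}
Can a bonus that increases with performance make a sophisticated agent work less than she would with no bonus? We study this question for the regularized equilibrium constructed by Huang, Yu and Zhang, in drift control with bounded smooth data, non-degenerate noise and a $C^2$ discount function $\delta$. For one-dimensional effort models with a quadratic, possibly time-dependent cost, we prove that this never happens if and only if $\delta$ is {\it regenerative}: the kernel $\nu$ defined by $\delta'-\delta'(0)\delta=\delta*\nu$ is nonnegative or, equivalently, $\delta$ is a segment of a standard $p$-function in the sense of Kingman. In the same class of models, this condition is necessary and sufficient for a nonnegative bonus never to hurt the agent, and for the limit of policy iteration to improve on the myopic policy under every nondecreasing contract. Log-convexity implies the condition, but decreasing impatience, $\delta(s+t)\ge\delta(s)\delta(t)$, does not. Sufficiency rests on a representation of the equilibrium value by a regime-switching diffusion; it covers general one-dimensional dynamics and, for integrable $\delta$, every bounded classical infinite-horizon equilibrium. We also show that stronger order properties are lost under {\it every} non-exponential $\delta$, for every choice of constant parameters in the effort model. For suitable contracts, a pointwise raise lowers the equilibrium value at some state, a log-concave marginal payment yields effort that is not single-peaked, and, with two tasks, rewarding both discourages one.
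\end{abstract}

\section{Introduction}\label{sec:intro}
Since Strotz \cite{Strotz}, an agent who discounts non-exponentially has been modeled as a family of selves who play a game against each other. In diffusion models, equilibria of this game are described by non-local Hamilton--Jacobi--Bellman (HJB) systems; see Yong \cite{Yong}, Bj\"ork et al.\ \cite{BKM}, and Hern\'andez and Possama\"i \cite{HP23}. Under entropy regularization, Huang et al.\ \cite{HYZ} proved that a policy iteration algorithm (PIA) converges to the unique classical solution of such a system, the {\it exploratory equilibrium HJB (EEHJB) equation}. Wang et al.\ \cite{WYZZ} obtained infinite-horizon solutions and studied their zero-temperature limits, and Wu \cite{Wu} estimated the sensitivity of the solution to the data.

These results make it meaningful to ask about the shape of the equilibrium. In \cite[Section 5.1]{HYZ}, a manager exerts costly effort to raise the drift of a project and is paid an increasing function of its terminal value. Such a contract is described there as an incentive to work, and the computed effort has a single peak near the performance target. Under exponential discounting the incentive effect follows from a one-line argument: a manager who starts higher can copy the effort of one who starts lower, so her marginal value of performance is nonnegative.

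Under time inconsistency this argument is unavailable, because no self can tell her successors what to copy. A higher state may tempt later selves into efforts that the present self considers too expensive, and she may prefer to keep the bonus out of their reach. On the analytic side, the EEHJB equation is a system coupled through gradients, with no evident maximum principle. Policy improvement, which orders the values in the time-consistent case, also fails in general \cite{DDJ,HYZ}.

In this paper, we determine the discount functions for which an increasing contract can never discourage effort. We work with the equilibrium of \cite{HYZ}, when discounting is the only source of time inconsistency and the data satisfy Assumption~\ref{ass:1} below. Let $\rho:=-\delta'(0)$ and define $\nu$ by
\[
\delta'(t)+\rho\,\delta(t)=\int_0^t\delta(t-\theta)\nu(\theta)\,d\theta .
\]
We call $\delta$ {\it regenerative} if $\nu\ge0$. In that case $\delta(t)$ is the probability that an alternating renewal process, with exponentially distributed on-periods, is on at time $t$.

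Our first result is that regenerative discounting restores several conclusions of the maximum principle (Theorem~\ref{thm:suff}). In any dimension, the equilibrium value is at least the discounted sum of the worst myopic rewards. In dimension one, with rewards nondecreasing in the state, the value is nondecreasing, every earlier self would like the current self to choose a weakly higher drift, and the equilibrium is {\it optimal} among all policies with a lower drift. The proof writes the value as an average of myopic rewards along a diffusion that switches between two drifts (Proposition~\ref{prop:rep}). For integrable $\delta$, it applies to every bounded classical infinite-horizon equilibrium, however weak the discounting (Proposition~\ref{prop:ih}).

The second result is a converse (Theorem~\ref{thm:nec}). If $\nu$ is negative anywhere, there is a time-dependent quadratic cost for which a steep logistic bonus makes the manager worse off than no bonus, by an amount that stays bounded away from zero as the noise and the temperature vanish. At some states she then works less than she would without the bonus. Together, the two results show that four natural properties of one-task effort models are each equivalent to $\nu\ge0$ (Corollary~\ref{cor:equiv}). This condition lies strictly between log-convexity and the inequality $\delta(s+t)\ge\delta(s)\delta(t)$ used in time-inconsistent stopping \cite{HN}.

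The third result marks the limits of the first (Theorem~\ref{thm:rigid}). Fix any constant parameters in the effort model and any non-exponential $\delta$. Then the comparison principle fails: raising a suitable contract at every point lowers the value at some state. Single-peakedness of effort also fails for a suitable contract, and so does monotonicity once there are two tasks. Thus the one-dimensional monotonicity theorem holds although the comparison principle is false.

Several ingredients have antecedents. The closest is the work of S\'aez-Mart\'i and Weibull \cite{SW}, who rewrite discrete-time discounted utility as current utility plus a weighted sum of the total utilities of future selves, and ask when the weights are nonnegative; see also Galperti and Strulovici \cite{GS}. Our $\nu$ is the continuous-time form of these weights. The corresponding class of functions is due to Kingman \cite{Kingman}, and is related to the completely positive kernels of Cl\'ement and Nohel \cite{CN}. Equations for the equilibrium value with a non-local source appear in Ekeland and Lazrak \cite{EL} and in \cite{HP23}. Perverse responses of sophisticated agents to rewards are known in discrete models \cite{OR,KOR}, and Zhang \cite{Zhang} gave a continuous-time equilibrium that is not Pareto optimal. As far as we know, the equivalence between the sign of $\nu$ and the order properties of a diffusion equilibrium is new, as is the failure of comparison for every non-exponential discount function in a fixed model.

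Section~\ref{sec:form} sets up the problem and introduces $\nu$. Section~\ref{sec:rep} proves the representation. Section~\ref{sec:main} contains the characterization and the infinite-horizon extension, and Section~\ref{sec:rigid} treats the comparison principle. Section~\ref{sec:ex} returns to the two applications in \cite{HYZ}.

\subsection{Notation}
We set $\Delta:=\{(\tau,t):0\le\tau\le t\le T\}$, $x^+:=\max\{x,0\}$ and $(\phi*\psi)(t):=\int_0^t\phi(t-\theta)\psi(\theta)d\theta$. Subscripts $\tau,t,x,z$ on deterministic functions denote partial derivatives. The space $C_b^{1,2}$ consists of the functions of $(t,x)$ that are bounded and continuous together with one derivative in $t$ and two in $x$, and $C_b^3$ is defined similarly for functions of $x$. We write $\Theta$ for the set of $V(\tau,t,x)$ such that $V,V_t,V_x,V_{xx}$ are bounded and continuous on $\Delta\times\R^d$.

\section{Problem Formulation}\label{sec:form}
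Fix a horizon $T\in(0,\infty)$, a temperature $\lambda>0$, a $d$-dimensional Brownian motion $W$, and an action set $\A\subset\R^m$ of positive finite volume. A policy $\pi$ assigns to each $(t,x)$ a probability density $\pi(t,x,\cdot)$ on $\A$. Its drift and regularized running reward are
\[
b^\pi(t,x):=\int_\A b(t,x,a)\pi(t,x,a)\,da,\qquad
R^\pi(t,x):=\int_\A\big(r(t,x,a)-\lambda\ln\pi(t,x,a)\big)\pi(t,x,a)\,da .
\]
The state follows $dX^\pi_s=b^\pi(s,X^\pi_s)ds+\sigma(s,X^\pi_s)dW_s$. Admissibility is meant as in \cite[Definition 2.1]{HYZ}; we only use that this equation has a strong solution and that the rewards are integrable. The self at time $\tau$ values the continuation from $(t,x)$ by
\begin{equation}\label{eq:V}
V^\pi(\tau,t,x):=\E_{t,x}\bigg[\int_t^T\delta(s-\tau)R^\pi(s,X^\pi_s)\,ds+\delta(T-\tau)g(X^\pi_T)\bigg],
\end{equation}
and $J^\pi(t,x):=V^\pi(t,t,x)$. The next assumption is in force throughout.

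\begin{assumption}\label{ass:1}
\begin{enumerate}
\item[(i)] The functions $b$ and $r$ are measurable. The functions $b(\cdot,\cdot,a)$, $r(\cdot,\cdot,a)$ and $\sigma$ are bounded in $C_b^{1,2}$, uniformly in $a$, and $\sigma\sigma^\top$ is uniformly positive definite.
\item[(ii)] The terminal reward $g$, which we call the contract, is in $C_b^3$.
\item[(iii)] The discount function $\delta\in C^2([0,T])$ is positive and nonincreasing, with $\delta(0)=1$.
\end{enumerate}
\end{assumption}

\subsection{The Regularized Equilibrium}
Define
\[
H(t,x,z):=\lambda\ln\int_\A e^{(b(t,x,a)\cdot z+r(t,x,a))/\lambda}da,\qquad
\Gamma(t,x,z,a):=e^{(b(t,x,a)\cdot z+r(t,x,a)-H(t,x,z))/\lambda}.
\]
The function $H$ is convex in $z$, and the Gibbs variational principle gives
\begin{equation}\label{eq:gibbs}
H(t,x,z)\ge b^\pi(t,x)\cdot z+R^\pi(t,x).
\end{equation}
Equality holds if $\pi(t,x,\cdot)=\Gamma(t,x,z,\cdot)$, in which case $b^\pi=H_z$. By \cite[Lemma 3.1]{HYZ}, $H_z$ and $H_{zz}$ are bounded and $|H|+|H_{xz}|\le C(1+|z|)$. We rely on the following special case of \cite[Theorem 4.1]{HYZ}; the identity $V=V^{\pi^*}$ is in Step 3 of its proof.

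\begin{theorem}[Huang, Yu and Zhang]\label{thm:HYZ}
There is a unique $V\in\Theta$ that solves the EEHJB equation
\begin{equation}\label{eq:EEHJB}
\begin{cases}
V_t+\frac12\tr(\sigma\sigma^\top V_{xx})+H_z(t,x,Z)\cdot\big[V_x-\delta(t-\tau)Z\big]+\delta(t-\tau)H(t,x,Z)=0,\\
V(\tau,T,x)=\delta(T-\tau)g(x),\qquad Z(t,x):=V_x(t,t,x).
\end{cases}
\end{equation}
The policy $\pi^*:=\Gamma(t,x,Z(t,x),\cdot)$ is an equilibrium, and $V=V^{\pi^*}$. It is the uniform limit of the admissible policies given by the PIA
\[
\pi^1:=\Gamma(t,x,0,\cdot),\qquad \pi^{n+1}:=\Gamma\big(t,x,J_x^{\pi^n}(t,x),\cdot\big).
\]
\end{theorem}

Here equilibrium means that no self gains, to first order in $\epsilon$, by deviating on $[t,t+\epsilon)$. We write $J,X^*,b^*,R^*$ for the objects attached to $\pi^*$. Then $J_x=Z$, and $b^*=H_z(t,x,Z)$ is bounded and Lipschitz in $x$. We call $\pi^1$ the {\it myopic} policy. Its running reward is $H^0(t,x):=H(t,x,0)$.

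An {\it effort model} is the case
\begin{equation}\label{eq:effort}
d=1,\qquad \A=[0,\bar a],\qquad b=\mu+a,\qquad r=-\tfrac12\kappa(t)a^2,
\end{equation}
with constants $\bar a,\sigma>0$, $\mu\in\R$ and a smooth function $\kappa>0$. For constant $\kappa$, this is the model of \cite[Section 5.1]{HYZ}, with $g$ the utility of the payment. Here $H=H(t,z)$, and the equilibrium for $g\equiv0$ is $\pi^1$, with value
\[
J^0(t):=\int_t^T\delta(s-t)H(s,0)\,ds .
\]
Mean effort equals $H_z(t,Z)-\mu$, which is strictly increasing in $Z$. Hence $Z(t,x)<0$ holds exactly when mean effort at $(t,x)$ is lower than it would be with no contract.

\subsection{Regenerative Discount Functions}
Let $\rho:=-\delta'(0)\ge0$, and let $\nu\in C([0,T])$ be the unique solution of the Volterra equation $\nu+\delta'*\nu=\delta''+\rho\delta'$. After integration, this reads
\begin{equation}\label{eq:nu}
\delta'+\rho\delta=\delta*\nu .
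\end{equation}
In particular, $\nu\equiv0$ if and only if $\delta(t)=e^{-\rho t}$ on $[0,T]$.

\begin{definition}
The discount function $\delta$ is regenerative if $\nu\ge0$ on $[0,T]$.
\end{definition}

The next lemma collects classical facts from renewal theory \cite{Kingman}; part (ii) is a continuous version of Kaluza's theorem \cite{Kaluza}. We include the short proofs.

\begin{lemma}\label{lem:nu}
\begin{enumerate}
\item[(i)] Let $\delta$ be regenerative. Then $\int_0^T\nu\le\rho$. Let $\xi$ be the process that starts at $1$ and alternates between $1$ and $0$, with independent sojourn times distributed as follows. Those at $1$ are exponential with rate $\rho$. Those at $0$ have density $\nu/\rho$ on $(0,T]$ and are infinite with the remaining probability. (If $\rho=0$, then $\xi\equiv1$.) Then $\E[\xi_t]=\delta(t)$ on $[0,T]$.
\item[(ii)] If $\ln\delta$ is convex, then $\delta$ is regenerative.
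\item[(iii)] For any $\delta$ and $\theta,w\ge0$ with $\theta+w\le T$,
\begin{equation}\label{eq:K}
\delta(\theta+w)-\delta(\theta)\delta(w)=\big(K(\theta,\cdot)*\delta\big)(w),\qquad K(\theta,s):=\int_0^\theta\delta(\theta-l)\nu(s+l)\,dl .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\delta$ is nonincreasing, $\rho\delta(T)\ge(\delta*\nu)(T)\ge\delta(T)\int_0^T\nu$. Conditioning on the first two sojourn times shows that $p(t):=\E[\xi_t]$ solves $p=e^{-\rho\,\cdot}+e^{-\rho\,\cdot}*\nu*p$. By \eqref{eq:nu}, so does $\delta$, and Gronwall's inequality gives $p=\delta$.

(ii) Let $\beta:=-\delta'/\delta$, so that $\delta*\nu=(\rho-\beta)\delta$. Differentiation gives $\nu-(\beta\delta)*\nu=-\beta'\delta-\beta\,(\delta*\nu)$, that is,
\begin{equation}\label{eq:kaluza}
\nu(t)=-\beta'(t)\delta(t)+\int_0^t\big(\beta(t-\theta)-\beta(t)\big)\delta(t-\theta)\nu(\theta)\,d\theta .
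\end{equation}
If $\beta$ is nonincreasing, this Volterra equation has a nonnegative kernel and a nonnegative free term. Its Neumann series shows that $\nu\ge0$.

(iii) By \eqref{eq:nu}, both $\delta(\theta+\cdot)$ and $\delta(\theta)\delta+K(\theta,\cdot)*\delta$ solve $\phi'=-\rho\phi+\nu*\phi+K(\theta,\cdot)$ with $\phi(0)=\delta(\theta)$. This problem has only one solution.
\end{proof}

\section{A Representation Result}\label{sec:rep}
For bounded measurable $\phi$, let
\[
P_{t,s}\phi(x):=\E_{t,x}[\phi(s,X^*_s)],\qquad \cN\phi(t,x):=\int_0^{T-t}\nu(\theta)P_{t,t+\theta}\phi(x)\,d\theta .
\]
The equilibrium drift $b^*$ is the slope of the tangent to $H$ at $Z$. We also need the slope of the secant from the origin,
\[
B(t,x):=\int_0^1H_z\big(t,x,lZ(t,x)\big)\,dl,\qquad\text{so that}\qquad H(t,x,Z)=H^0+B\cdot Z .
\]
It is bounded and Lipschitz in $x$. Let $Q_{t,s}$ be defined like $P_{t,s}$, with drift $B$ in place of $b^*$.

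\begin{prop}\label{prop:rep}
\begin{enumerate}
\item[(i)] For any $\delta$ as in Assumption~\ref{ass:1}, $J$ belongs to $C_b^{1,2}$ and
\begin{gather}
J_t+\tfrac12\tr(\sigma\sigma^\top J_{xx})+H(t,x,J_x)=V_\tau(t,t,x)=\rho J-\cN J,\label{eq:scalar}\\
J(t,x)=e^{-\rho(T-t)}Q_{t,T}g(x)+\int_t^Te^{-\rho(s-t)}Q_{t,s}\big[H^0+\cN J\big](x)\,ds,\label{eq:mild}\\
V(\tau,t,x)-\delta(t-\tau)J(t,x)=\int_0^{T-t}K(t-\tau,\theta)P_{t,t+\theta}J(x)\,d\theta .\label{eq:offdiag}
\end{gather}
\item[(ii)] Let $\delta$ be regenerative, and take $\xi$ as in Lemma~\ref{lem:nu}, independent of $W$. Let $Y_t=x$ and
\[
dY_s=\big[\xi_{s-t}B(s,Y_s)+(1-\xi_{s-t})b^*(s,Y_s)\big]ds+\sigma(s,Y_s)dW_s .
\]
Then
\begin{equation}\label{eq:rep}
J(t,x)=\E\bigg[\int_t^T\xi_{s-t}H^0(s,Y_s)\,ds+\xi_{T-t}\,g(Y_T)\bigg].
\end{equation}
\end{enumerate}
\end{prop}

The point of \eqref{eq:rep} is that the unknown equilibrium enters only through the law of $Y$. Its effort costs, which need not be monotone in the state, no longer appear as rewards.

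\subsection{Proof of Proposition~\ref{prop:rep} (i)}
Fix $(t,x)$ and put $L:=T-t$, $f(w):=P_{t,t+w}R^*(x)$ and $\bar g:=P_{t,T}g(x)$. By \eqref{eq:V} and the Markov property,
\begin{align}
V(\tau,t,x)&=\int_0^L\delta(t-\tau+w)f(w)\,dw+\delta(t-\tau+L)\bar g,\label{eq:Vf}\\
P_{t,t+\theta}J(x)&=\int_\theta^L\delta(w-\theta)f(w)\,dw+\delta(L-\theta)\bar g.\notag
\end{align}
For continuous $\phi$, Fubini's theorem therefore gives
\begin{equation}\label{eq:fubini}
\int_0^L\phi(\theta)P_{t,t+\theta}J(x)\,d\theta=\int_0^L(\phi*\delta)(w)f(w)\,dw+(\phi*\delta)(L)\bar g .
\end{equation}
With $\phi=K(t-\tau,\cdot)$ and \eqref{eq:K}, this is \eqref{eq:offdiag}.

By \eqref{eq:Vf}, $V_\tau$ exists and is bounded. It is jointly continuous, because $R^*$ and $g$ are bounded and continuous and $X^*$ depends continuously on $(t,x)$. Taking $\phi=\nu$ in \eqref{eq:fubini} and using \eqref{eq:nu}, we get $\cN J=-V_\tau(t,t,x)+\rho J$. Next, $J_t=(V_\tau+V_t)(t,t,x)$, so $J\in C_b^{1,2}$. The square bracket in \eqref{eq:EEHJB} vanishes at $\tau=t$, and \eqref{eq:scalar} follows. Finally, \eqref{eq:scalar} can be written as
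\[
J_t+\tfrac12\tr(\sigma\sigma^\top J_{xx})+B\cdot J_x-\rho J+H^0+\cN J=0,\qquad J(T,\cdot)=g,
\]
and the Feynman--Kac formula gives \eqref{eq:mild}.\qed

\subsection{Proof of Proposition~\ref{prop:rep} (ii)}
Denote the right-hand side of \eqref{eq:rep} by $\hat J(t,x)$; it is bounded and measurable. Let $S_1$ and $S_0$ be the first sojourn times of $\xi$ at $1$ and at $0$. Up to time $t+S_1$, the process $Y$ has drift $B$. The rewards collected in this period thus have expectation
\[
e^{-\rho(T-t)}Q_{t,T}g(x)+\int_t^Te^{-\rho(s-t)}Q_{t,s}H^0(x)\,ds .
\]
For the next $S_0$ units of time, $Y$ has drift $b^*$ and nothing is collected. Then $\xi$ starts afresh. The remaining rewards therefore have expectation
\[
\E\big[1_{\{t+S_1+S_0\le T\}}\hat J(t+S_1+S_0,Y_{t+S_1+S_0})\big]=\int_t^Te^{-\rho(s-t)}Q_{t,s}\cN\hat J(x)\,ds .
\]
So $\hat J$ satisfies \eqref{eq:mild}, with the same operators $P$ and $Q$. It follows that $n(t):=\sup_x|J-\hat J|(t,x)$ obeys $n(t)\le T\|\nu\|_\infty\int_t^Tn(s)ds$, whence $n\equiv0$.\qed

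\section{The Monotonicity of the Equilibrium Value}\label{sec:main}
We now state the characterization. The sufficiency part allows general coefficients.

\begin{theorem}\label{thm:suff}
Let Assumption~\ref{ass:1} hold, and let $\delta$ be regenerative.
\begin{enumerate}
\item[(i)] In any dimension, $J(t,x)\ge\delta(T-t)\inf g+\int_t^T\delta(s-t)\inf_yH^0(s,y)\,ds$.
\end{enumerate}
Suppose further that $d=1$ and that $g$ and every $H^0(t,\cdot)$ are nondecreasing. (The latter holds if $r$ is nondecreasing in $x$.)
\begin{enumerate}
\item[(ii)] On $\Delta\times\R$, we have $V_x(\tau,t,x)\ge\delta(t-\tau)Z(t,x)\ge0$.
\item[(iii)] We have $J\ge J^\pi$ for every admissible $\pi$ with $b^\pi\le b^*$. In particular, $J\ge J^{\pi^1}$.
\end{enumerate}
\end{theorem}

For necessity, the logistic contract of \cite{HYZ} is enough.

\begin{theorem}\label{thm:nec}
Let $\delta$ satisfy Assumption~\ref{ass:1} (iii) and not be regenerative. Then there are a smooth $\kappa>0$, a point $(t_1,x_1)$ and $\gamma>0$ with the following property. In the effort model \eqref{eq:effort} with $\mu=0$, $\bar a=1$ and $g(x)=1/(1+e^{-kx})$, if $\sigma$, $\lambda$ and $1/k$ are positive and sufficiently small, then
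\begin{equation}\label{eq:nec}
J(t_1,x_1)\le J^0(t_1)-\gamma,\qquad\text{and}\qquad Z(t_1,x)<0\ \text{ for some }x<x_1 .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:equiv}
For $\delta$ as in Assumption~\ref{ass:1} (iii), the following are equivalent. Statements (b)--(e) are to hold in all effort models \eqref{eq:effort} on $[0,T]$, for all $\lambda>0$ and $g\in C_b^3$.
\begin{enumerate}
\item[(a)] $\delta$ is regenerative.
\item[(b)] If $g\ge0$, then $J\ge J^0$.
\item[(c)] If $g'\ge0$, then $Z\ge0$.
\item[(d)] If $g'\ge0$, then $J\ge J^{\pi^1}$.
\item[(e)] If $g'\ge0$, then $V_x(\tau,t,x)\ge\delta(t-\tau)Z(t,x)$ on $\Delta\times\R$.
\end{enumerate}
\end{corollary}

The proof of Theorem~\ref{thm:nec} uses a race in which the bonus can be reached only by nearly full effort from some time $t_0$ on. The following lemma supplies costs that every self in the race is willing to pay, but that an earlier self regards as too high.

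\begin{lemma}\label{lem:cost}
If $\delta$ is not regenerative, there are $0\le t_1<t_0<T$ and a smooth $c>0$ on $[t_0,T]$ such that
\begin{gather}
U(t):=\delta(T-t)-\int_t^T\delta(s-t)c(s)\,ds>0\quad\text{for all }t\in[t_0,T],\label{eq:U}\\
\delta(T-t_1)-\int_{t_0}^T\delta(s-t_1)c(s)\,ds<0.\label{eq:loss}
\end{gather}
\end{lemma}

\begin{proof}
For $M>0$, let $u=u_M\in C([0,T])$ solve the Volterra equation $u=\delta-M\,\delta*u^+$, whose nonlinearity is Lipschitz. We claim that some $u_M$ takes a negative value. This is a form of the resolvent criterion for complete positivity in \cite{CN}, and we prove it directly.

Suppose that $u_M\ge0$ for all $M$. Put $N:=M+\rho$ and $e_N(\theta):=e^{-N\theta}$. By \eqref{eq:nu}, $u'=-Nu+\nu*u$, so $u=e_N+e_N*\nu*u$. For $N\ge2\|\nu\|_{L^1}$, this gives $\|u\|_{L^1}\le2/N$ and then $\|u-e_N\|_\infty\le2\|\nu\|_\infty/N^2$. Hence, for $\theta\in(0,T]$,
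\[
0\le N^2u(\theta)=N^2e^{-N\theta}+\int_0^\theta N^2le^{-Nl}\nu(\theta-l)\,dl+O(1/N)\longrightarrow\nu(\theta).
\]
This contradicts the hypothesis and proves the claim.

Fix $M$ with $\min u<0$. Let $\theta_1$ be the smallest minimizer of $u/\delta$, and let $\theta_0$ be the last zero of $u$ before $\theta_1$. As $u(0)=1$, we have $0<\theta_0<\theta_1$. Choose $\eta$ with
\[
0\le-\min_{[0,\theta_0]}\frac u\delta<\eta<-\frac{u(\theta_1)}{\delta(\theta_1)},
\]
and put $\tilde c:=Mu^+/(1+\eta)$. Then $\tilde c=0$ on $[\theta_0,\theta_1]$. Moreover, $\delta-\delta*\tilde c=(u+\eta\delta)/(1+\eta)$ is positive on $[0,\theta_0]$ and negative at $\theta_1$. So \eqref{eq:U} and \eqref{eq:loss} hold with $t_i:=T-\theta_i$ and $c(s):=\tilde c(T-s)$. They persist when $c$ is replaced by a sufficiently close smooth positive function.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:suff}}
Part (i) follows from \eqref{eq:rep} and $\E[\xi_t]=\delta(t)$. For the rest we use the usual comparison of scalar diffusions. Let $X$ and $\tilde X$ be driven by $W$ with the same coefficient $\sigma$, and with bounded drifts $\beta\le\tilde\beta$, where $\tilde\beta$ is Lipschitz in $x$. If $X\le\tilde X$ initially, then this holds at all later times. Indeed, It\^o's formula and Gronwall's inequality give $\E[((X_s-\tilde X_s)^+)^4]=0$.

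{\bf Step 1: Proof of (ii).} Conditionally on $\xi$, the process $Y$ solves a scalar equation with coefficients Lipschitz in $x$. It is therefore nondecreasing in its starting point. By \eqref{eq:rep}, $J(t,\cdot)$ is nondecreasing, that is, $Z\ge0$. The operators $P_{t,s}$ preserve monotonicity for the same reason, and $K\ge0$. So the right-hand side of \eqref{eq:offdiag} is nondecreasing in $x$, which is the first inequality in (ii).

{\bf Step 2: Proof of (iii).} Let $X:=X^\pi$ start from $(t,x)$, and put $j(s):=\E[J(s,X_s)]$. Compare $X$ with the equilibrium state process started from $(s,X_s)$. As $J$ is nondecreasing in $x$, we get $\E[P_{s,s+\theta}J(X_s)]\ge j(s+\theta)$. By It\^o's formula, $j$ is Lipschitz. By \eqref{eq:scalar}, \eqref{eq:gibbs} and $\nu\ge0$, for almost every $s$,
\begin{align*}
j'(s)&=\E\big[\big(\rho J-\cN J-H(\cdot,\cdot,Z)+b^\pi Z\big)(s,X_s)\big]\\
&\le\rho j(s)-\int_0^{T-s}\nu(\theta)j(s+\theta)\,d\theta-\E[R^\pi(s,X_s)].
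\end{align*}
Multiplying by $\delta(s-t)$ and integrating by parts, we obtain
\[
\int_t^T\delta(s-t)\E[R^\pi(s,X_s)]\,ds\le j(t)-\delta(T-t)j(T)+\int_t^T(\delta'+\rho\delta-\delta*\nu)(s-t)\,j(s)\,ds .
\]
The last integral vanishes by \eqref{eq:nu}. Since $j(t)=J(t,x)$ and $j(T)=\E[g(X_T)]$, this says that $J^\pi(t,x)\le J(t,x)$. Finally, convexity and $Z\ge0$ give $b^{\pi^1}=H_z(t,x,0)\le H_z(t,x,Z)=b^*$.\qed

\subsection{Proof of Theorem~\ref{thm:nec}}
Take $t_1,t_0,c,U$ from Lemma~\ref{lem:cost}, and denote the left-hand side of \eqref{eq:loss} by $-4\gamma$. We set $\kappa:=2c$, where $c$ is extended to a smooth positive function on $[0,T]$ in a way to be chosen in Step 3. In Steps 1--3, the constants $C,C_1,C_2,C_3>0$ depend only on $\delta$, $T$ and $c|_{[t_0,T]}$. In particular, they do not depend on $\sigma,\lambda,k$ or the extension. We assume $\lambda\le1/2$.

Write $R^*=-cq-\ell$, where $q:=\int_0^1a^2\pi^*da$ and $\ell:=\lambda\int_0^1\pi^*\ln\pi^*da$. By Jensen's inequality,
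\begin{equation}\label{eq:q}
\ell\ge0,\qquad (b^*)^2\le q\le1,\qquad 1-q\le2(1-b^*).
\end{equation}
For $t\in[t_0,T]$, we measure how far the equilibrium is from running the race and winning it by
\[
\cE(t,x):=\E_{t,x}\bigg[1-g(X^*_T)+\int_t^T|R^*(s,X^*_s)+c(s)|\,ds\bigg].
\]
For fixed parameters, $\cE$ is bounded.

{\bf Step 1: Bound $\cE$ by the shortfall $U-J$.} We show that
\begin{equation}\label{eq:step1}
\cE(t,x)\le C_1\big(U(t)-J(t,x)\big)+C_2\,e(t,x),\qquad e(t,x):=(x+T-t)^++\sigma+1/k .
\end{equation}
Start $X^*$ from $(t,x)$, and let $G:=g(X^*_T)\in(0,1)$ and $\Lambda:=\int_t^T(1-b^*)ds\in[0,T]$. Here and below, integrands are evaluated along $X^*$. We have $\Lambda=x+T-t+\sigma(W_T-W_t)-X_T^*$, and $-yg(y)\le1/k$ for all $y\in\R$. Hence $\E[G\Lambda]\le Ce$. By \eqref{eq:q} and $G\le1$, the realized payoff satisfies
\begin{align*}
\delta(T-t)G-\int_t^T\delta(s-t)(cq+\ell)\,ds
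&\le G\Big(\delta(T-t)-\int_t^T\delta(s-t)cq\,ds\Big)-\delta(T)\int_t^T\ell\,ds\\
&\le G\,U(t)+CG\Lambda-\delta(T)\int_t^T\ell\,ds .
\end{align*}
Taking expectations, we find
\[
U(t)\,\E[1-G]+\delta(T)\,\E\int_t^T\ell\,ds\le U(t)-J(t,x)+Ce .
\]
On the other hand, \eqref{eq:q} and $\Lambda\le T(1-G)+G\Lambda$ give
\[
\int_t^T|R^*+c|\,ds\le C(1-G)+CG\Lambda+\int_t^T\ell\,ds .
\]
Since $\min_{[t_0,T]}U>0$ and $\delta(T)>0$, the last two displays imply \eqref{eq:step1}.

{\bf Step 2: Show that the selves after $t_0$ run the race.} Applying \eqref{eq:gibbs} to the uniform density on $[1-2\lambda,1]$ gives
\[
H(t,z)\ge(1-\lambda)z-c(t)-\lambda|\ln2\lambda| .
\]
Differentiating \eqref{eq:V} in $\tau$, we get for $t\in[t_0,T]$
\[
V_\tau(t,t,x)\le-\delta'(T-t)+\int_t^T\delta'(s-t)c(s)\,ds+\|\delta'\|_\infty\cE=U'(t)-c(t)+\|\delta'\|_\infty\cE .
\]
We insert both bounds in \eqref{eq:scalar} and obtain
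\[
J_t+\tfrac12\sigma^2J_{xx}+(1-\lambda)J_x\le U'+C\cE+\lambda|\ln2\lambda| .
\]
Fix $x$, and put $y:=x+T-t_0$ and $\hat X_s:=x+(1-\lambda)(s-t_0)+\sigma(W_s-W_{t_0})$. As $U(T)=1$, It\^o's formula yields
\[
\E\big[U(t)-J(t,\hat X_t)\big]\le\E[1-g(\hat X_T)]+T\lambda|\ln2\lambda|+C\int_t^T\E[\cE(s,\hat X_s)]\,ds .
\]
Also $\E[e(t,\hat X_t)]\le y^++C\sigma+1/k$. By \eqref{eq:step1} and Gronwall's inequality for $t\mapsto\E[\cE(t,\hat X_t)]$,
\[
\cE(t_0,x)\le C_3\Big(y^++\sigma+1/k+\lambda|\ln2\lambda|+\E[1-g(\hat X_T)]\Big).
\]
Set $\eta:=\gamma/(2C_3)$. If $y\ge\eta$, then $\hat X_T\ge\eta-\lambda T+\sigma(W_T-W_{t_0})$. Therefore
\begin{equation}\label{eq:step2}
\cE(t_0,x)\le C_3\,y+o(1)\qquad\text{uniformly in }y\ge\eta,
\end{equation}
where $o(1)$ refers to the limit $(\sigma,\lambda,1/k)\to0$.

{\bf Step 3: Show that the self at $t_1$ loses.} From \eqref{eq:V}, $\delta\le1$ and $R^*\le0$, we have
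\begin{equation}\label{eq:step3}
V(t_1,t_0,x)\le\min\big\{-4\gamma+\cE(t_0,x),\,1\big\}.
\end{equation}
Start $X^*$ at time $t_1$ from $x_1:=2\eta-(T-t_0)$. Then
\[
X^*_{t_0}+T-t_0=2\eta+\int_{t_1}^{t_0}b^*ds+\sigma(W_{t_0}-W_{t_1}).
\]
As $b^*\ge0$, this quantity is below $\eta$ with probability $o(1)$. By \eqref{eq:step2}, \eqref{eq:step3} and $R^*\le-c\,(b^*)^2$,
\begin{align*}
J(t_1,x_1)&=\E\bigg[\int_{t_1}^{t_0}\delta(s-t_1)R^*ds+V(t_1,t_0,X^*_{t_0})\bigg]\\
&\le-3\gamma+\E\int_{t_1}^{t_0}\big(C_3b^*-\delta(T)c\,(b^*)^2\big)ds+o(1)
\le-3\gamma+\frac{C_3^2}{4\delta(T)}\int_{t_1}^{t_0}\frac{ds}{c(s)}+o(1).
\end{align*}
Now fix the extension of $c$, so large on most of $[t_1,t_0]$ that the term containing the last integral is at most $\gamma$. Then $J(t_1,x_1)\le-2\gamma+o(1)$. Restricting the integral that defines $H$ to $[0,\sqrt\lambda]$ shows that $\lambda(\frac12\ln\lambda-\max c)\le H(s,0)\le0$. Thus $J^0(t_1)=o(1)$, and the first part of \eqref{eq:nec} follows.

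{\bf Step 4: Show that $Z$ takes a negative value.} Fix such $\sigma,\lambda,k$. The function $J^0$ satisfies \eqref{eq:mild} with $g=0$. It does so whichever drifts define $P$ and $Q$, since $J^0$ and $H^0$ do not depend on $x$. So $u:=J-J^0$ satisfies
\[
u(t,x)=e^{-\rho(T-t)}Q_{t,T}g(x)+\int_t^Te^{-\rho(s-t)}Q_{t,s}\cN u(x)\,ds .
\]
Let $n(t):=\limsup_{x\to-\infty}|u(t,x)|$. The drifts are bounded and $g(-\infty)=0$, so Fatou's lemma gives $n(t)\le T\|\nu\|_\infty\int_t^Tn(s)ds$. Hence $n\equiv0$, and $J(t_1,x)\to J^0(t_1)>J(t_1,x_1)$ as $x\to-\infty$. The mean value theorem completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:equiv}}
By Theorem~\ref{thm:suff}, (a) implies (b)--(e). If (a) fails, the model of Theorem~\ref{thm:nec} violates (b) and (c). It also violates (d), because $g\ge0$ gives $J^{\pi^1}\ge J^0$. It remains to show that (e) implies (c). Let $g'\ge0$. For $t>0$, \eqref{eq:scalar} gives
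\[
\cN J(t,x)=\lim_{\epsilon\downarrow0}\frac{V(t-\epsilon,t,x)-\delta(\epsilon)J(t,x)}{\epsilon},
\]
which is nondecreasing in $x$ by (e). Since $Q_{t,s}$ preserves monotonicity, \eqref{eq:mild} shows that $J(t,\cdot)$ is nondecreasing.\qed

\subsection{Discussions}
We first locate the regenerative class among the familiar ones.

\begin{remark}[Kingman's $p$-functions]
By Lemma~\ref{lem:nu} (i), a regenerative $\delta$ is the restriction to $[0,T]$ of a standard $p$-function. Conversely, every standard $p$-function satisfies $1-p=p*\bar m$, where $\bar m$ is the nonincreasing tail of its canonical measure \cite{Kingman}. Integrating \eqref{eq:nu} gives $1-\delta=\delta*(\rho-\int_0^\cdot\nu)$. If $p=\delta$ on $[0,T]$, then $\bar m=\rho-\int_0^\cdot\nu$ almost everywhere there, and so $\nu\ge0$.
\end{remark}

\begin{remark}[Two notions of present bias]
Lemma~\ref{lem:nu} gives
\[
\ln\delta\text{ is convex}\ \Longrightarrow\ \delta\text{ is regenerative}\ \Longrightarrow\ \delta(\theta+w)\ge\delta(\theta)\delta(w)\ \text{ for }\theta+w\le T.
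\]
Neither implication can be reversed. Let $n(\theta):=T-\eta-\theta$ with $\eta\ge0$ small, and let $\psi>0$ solve $\psi'=n*\psi$, $\psi(0)=1$. For large $\rho$, the function $\delta(t):=e^{-\rho t}\psi(t)$ is decreasing, and its kernel is $\nu(\theta)=e^{-\rho\theta}n(\theta)$.

If $\eta=0$, then $\delta$ is regenerative. It is not log-convex: otherwise \eqref{eq:kaluza} would give $\beta'(0)<0$ and then $\nu(T)>0$. If $\eta>0$, then $\delta$ is not regenerative. However, by \eqref{eq:K},
\[
\psi(\theta+w)-\psi(\theta)\psi(w)=\int_0^\theta\!\!\int_0^w\psi(\theta-l)\,n(l+s)\,\psi(w-s)\,ds\,dl .
\]
Here $n\ge T/2-\eta$ on a quarter of the rectangle and $n\ge-\eta$ on the rest, so the integral is nonnegative for small $\eta$. Decreasing impatience in the sense of \cite{HN} therefore does not exclude \eqref{eq:nec}. Simpler non-regenerative examples, such as $e^{-t^2}$, come from the identity $\nu(0)=(\ln\delta)''(0)$.
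\end{remark}

Next, we interpret the other conclusions of Theorem~\ref{thm:suff}.

\begin{remark}[What remains of policy improvement]
Let $d=1$ and suppose that the self at $(t,x)$ uses $\Gamma(t,x,z,\cdot)$. The resulting flow of value to the self at $\tau$ is $H_zV_x+\delta(t-\tau)(H-zH_z)$. Its derivative at $z=Z$ is $H_{zz}[V_x-\delta(t-\tau)Z]$. Part (ii) thus says that every earlier self weakly prefers a marginally higher drift. Part (iii) is a global counterpart: no commitment to a lower drift can benefit any self. In particular, the limit of the PIA is at least as good as $\pi^1$ for all selves at once. We make no claim about the individual steps of the PIA.
\end{remark}

\begin{remark}[Scope of the converse]
Theorem~\ref{thm:nec} uses a time-dependent cost, and small $\sigma$ and $\lambda$. We do not claim that $\nu\ge0$ is necessary for monotonicity in one fixed effort model, or within the models with constant $\kappa$.
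\end{remark}

\subsection{The Infinite-Horizon Case}
Let $T=\infty$ and drop all terms containing $g$. Suppose that Assumption~\ref{ass:1} (i) and (iii) hold on $[0,\infty)$, and that $\int_0^\infty\delta<\infty$. We call $\pi^*$ a {\it bounded classical equilibrium} if $V:=V^{\pi^*}$ lies in $\Theta$ and solves the differential equation in \eqref{eq:EEHJB}, and $\pi^*=\Gamma(t,x,Z,\cdot)$. Such equilibria are constructed in \cite[Section 4.3]{HYZ} under strong discounting; see \cite[Theorem 3.1]{WYZZ} for existence in time-homogeneous models at small $\lambda$. The next result needs neither strong discounting nor uniqueness.

\begin{prop}\label{prop:ih}
In this setting, suppose that $\nu\ge0$ on $[0,\infty)$. Then Proposition~\ref{prop:rep} and Theorem~\ref{thm:suff} hold for every bounded classical equilibrium.
\end{prop}

\begin{proof}
Lemma~\ref{lem:nu} (i) on finite intervals gives $\int_0^\infty\nu\le\rho$, and $\xi$ is defined as before. Since $\delta$ is monotone and integrable, $\delta'\in L^1$ and $\delta(\infty)=0$. Integrating \eqref{eq:nu} yields
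\begin{equation}\label{eq:gap}
\rho-\int_0^\infty\nu=\Big(\int_0^\infty\delta\Big)^{-1}>0 .
\end{equation}
The function $f$ in \eqref{eq:Vf} is bounded. So $V_\tau$ exists and is bounded and continuous, by $\delta'\in L^1$ and the continuity of translations in $L^1$. Identity \eqref{eq:fubini} holds for integrable $\phi$, which includes $\nu$ and $K(\theta,\cdot)$. As $\rho>0$, Proposition~\ref{prop:rep} (i) follows as before.

In part (ii), $|\hat J|\le\|H^0\|_\infty\int_0^\infty\delta$. Subtracting the equations for $J$ and $\hat J$ gives $\|J-\hat J\|_\infty\le\rho^{-1}\|\nu\|_{L^1}\|J-\hat J\|_\infty$, so $J=\hat J$ by \eqref{eq:gap}. The proof of Theorem~\ref{thm:suff} is unchanged. The boundary term at infinity in its Step 2 vanishes because $j$ is bounded and $\delta(\infty)=0$.
\end{proof}

\section{The Failure of the Comparison Principle}\label{sec:rigid}
We return to $T<\infty$ and fix constants $\mu\in\R$ and $\bar a,\kappa,\sigma,\lambda>0$. The {\it $d$-task model} has $\A=[0,\bar a]^d$, $b_i=\mu+a_i$, $r=-\kappa|a|^2/2$ and diffusion matrix $\sigma I_d$. Its Hamiltonian is $H(z)=\sum_ih(z_i)$, with $h$ smooth and $h''>0$.

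If $\delta$ is exponential, then $\cN=0$ and \eqref{eq:scalar} is an ordinary HJB equation. The maximum principle shows that a larger contract has a larger value. By translation invariance, a contract that is nondecreasing in each coordinate then has a value with the same property. Moreover, for $d=1$, differentiation of \eqref{eq:scalar} gives $Z(t,\cdot)=\delta(T-t)P_{t,T}g'$. A single-peaked $g'$ then yields a single-peaked $Z(t,\cdot)$, by the total positivity of scalar diffusions \cite{Karlin}. All three properties are lost for every other discount function.

\begin{theorem}\label{thm:rigid}
Let $\delta$ satisfy Assumption~\ref{ass:1} (iii) and not be exponential on $[0,T]$. For any values of $\mu,\bar a,\kappa,\sigma,\lambda$ as above, there is $t\in[0,T)$ for which the following hold, with all contracts in $C_b^3$.
\begin{enumerate}
\item[(i)] For $d=1$, there are strictly increasing contracts $g<\tilde g$ whose equilibrium values satisfy $J(t,0)>\tilde J(t,0)$.
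\item[(ii)] For $d=1$, there are a contract with positive, strictly log-concave derivative and points $x_-<x_0<x_+$ such that $Z(t,x_0)<\min\{Z(t,x_-),Z(t,x_+)\}$. Mean effort at time $t$ is therefore not single-peaked.
\item[(iii)] For $d=2$, there is a contract with $g_{x_1},g_{x_2}>0$ everywhere such that $J_{x_2}(t,0)<0$.
\end{enumerate}
\end{theorem}

We perturb the linear contract $x_1$ by exponentials. That the linearized EEHJB equation is of Volterra type was also exploited in \cite{Wu}; here we need the sign of its solution. Put $D(\theta,l):=\delta(\theta)-\delta(\theta-l)\delta(l)$. For $k\in\R$, let $\omega_k\in C([0,T])$ solve
\begin{equation}\label{eq:omega}
\omega_k(\theta)=\delta(\theta)+k\int_0^\theta D(\theta,l)\,h''(\delta(l))\,\omega_k(l)\,dl .
\end{equation}
It depends continuously on $k$, and $\omega_0=\delta$.

\begin{lemma}\label{lem:omega}
If $\delta$ is not exponential, then $\omega_k(\theta)<0$ for some $k\ne0$ and $\theta\in(0,T]$.
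\end{lemma}

\begin{proof}
Let $\Phi(\theta):=\ln\delta(\theta)+\rho\theta$. The ratio $\Phi(\theta)/\theta$ tends to $0$ at the origin and is not identically zero. Choose $\iota\in\{-1,1\}$ such that $\iota\Phi(\theta)/\theta$ has a positive maximum $M$ on $(0,T]$, and let $\theta_*$ be the smallest maximizer. For $0<l<\theta_*$, we have
\[
\iota\Phi(l)+\iota\Phi(\theta_*-l)<M\theta_*=\iota\Phi(\theta_*),
\]
and so $\iota D(\theta_*,l)>0$. Taking left difference quotients at $\theta_*$ shows that $\iota\Phi'(\theta_*)\ge M$. Hence $\iota\,\partial_lD(\theta_*,0)=\iota\,\delta(\theta_*)\Phi'(\theta_*)>0$. As $D(\theta_*,0)=0$, there is $c_0>0$ with $\iota D(\theta_*,l)\ge c_0l$ on $[0,\theta_*/2]$.

Let $k=-\iota s$ with $s>0$, and suppose that $\omega_k\ge0$ on $[0,\theta_*]$. Then \eqref{eq:omega} at $\theta_*$ gives
\begin{equation}\label{eq:mass}
s\int_0^{\theta_*/2}l\,h''(\delta(l))\,\omega_k(l)\,dl\le1/c_0 .
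\end{equation}
The identity $\Phi(\theta)-\Phi(l)-\Phi(\theta-l)=\int_0^l\int_0^{\theta-l}\Phi''(v+w)\,dw\,dv$ shows that $|D(\theta,l)|\le Cl\theta$. By \eqref{eq:omega} and \eqref{eq:mass}, it follows that $\omega_k(\theta)\ge\delta(\theta)-C\theta/c_0$ for $\theta\le\theta_*/2$. So $\omega_k\ge1/2$ on an interval $[0,\theta']$ with $\theta'>0$ independent of $s$. For large $s$, this contradicts \eqref{eq:mass}.
\end{proof}

The linear contract is unbounded, so we approach it through bounded ones. Let $\mathbf e$ be the first unit vector. For $\bk\in\R^d$, with first coordinate $\bk_1$, put
\[
A_\bk(t):=\exp\int_t^T\Big(\tfrac12\sigma^2|\bk|^2+H_z\big(\delta(T-s)\mathbf e\big)\cdot\bk\Big)ds>0 .
\]

\begin{lemma}\label{lem:var}
Let $\varphi(x)=\sum_\bk\alpha_\bk e^{\bk\cdot x}$ be a finite sum, possibly empty. Let $g^\epsilon\in C_b^3$, $0<\epsilon<1$, satisfy $\sup_\epsilon\|\nabla g^\epsilon\|_\infty<\infty$ and, for some $L$,
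\begin{equation}\label{eq:geps}
|g^\epsilon(x)-x_1-\epsilon\varphi(x)|+|\nabla g^\epsilon(x)-\mathbf e-\epsilon\nabla\varphi(x)|\le L\epsilon^2e^{L|x|}.
\end{equation}
Then the equilibrium values satisfy, at each $(t,x)$,
\[
J^\epsilon(t,x)=\delta(T-t)x_1+\bar\jmath(t)+\epsilon\sum_\bk\alpha_\bk A_\bk(t)\,\omega_{\bk_1}(T-t)\,e^{\bk\cdot x}+O(\epsilon^2),
\]
where $\bar\jmath$ does not depend on the family $g^\epsilon$ or on $\varphi$. The expansion may be differentiated once in $x$.
\end{lemma}

\begin{proof}
{\bf Step 1: A weighted estimate.} For $L\ge0$, let $|\psi|_L:=\sup_xe^{-L|x|}|\psi(x)|$. Let $u(\tau,t,x)$ be a classical solution of
\[
u_t+\tfrac12\sigma^2\tr u_{xx}+F=0,\qquad u(\tau,T,\cdot)=\delta(T-\tau)\psi,
\]
with $\sup_\Delta(|u|_L+|u_x|_L)<\infty$. Suppose that $|F(\tau,t,x)|\le C_0(|u_x(\tau,t,x)|+|u_x(t,t,x)|)+\zeta e^{L|x|}$. We claim that
\begin{equation}\label{eq:weighted}
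\sup_\Delta|u_x|_L\le C\big(|\nabla\psi|_L+\zeta\big),\qquad\sup_\Delta|u|_L\le C\big(|\psi|_L+|\nabla\psi|_L+\zeta\big),
\end{equation}
where $C$ depends only on $C_0,L,\sigma,T,d$. For $t\le T$, the heat semigroup $S_t$ satisfies $|S_t\psi|_L\le C|\psi|_L$ and $|\nabla S_t\psi|_L\le Ct^{-1/2}|\psi|_L$. By Duhamel's formula, $n(t):=\sup_{\tau\le t}|u_x(\tau,t,\cdot)|_L$ obeys
\[
n(t)\le C|\nabla\psi|_L+C\int_t^T\frac{n(s)+\zeta}{\sqrt{s-t}}\,ds .
\]
Multiply by $e^{-M(T-t)}$ and take the supremum over $t$. For large $M$, the term containing $n(s)$ is absorbed by the left-hand side. This gives the first bound, and Duhamel's formula then gives the second.

{\bf Step 2: The linearized equation.} Equation \eqref{eq:EEHJB} reads
\[
V_t+\tfrac12\sigma^2\tr V_{xx}+f(\tau,t,Z,V_x)=0,\qquad f(\tau,t,z,p):=H_z(z)\cdot\big(p-\delta(t-\tau)z\big)+\delta(t-\tau)H(z).
\]
For $g=x_1$ it has the solution
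\[
\bar V(\tau,t,x):=\delta(T-\tau)x_1+\int_t^Tf\big(\tau,s,\delta(T-s)\mathbf e,\delta(T-\tau)\mathbf e\big)\,ds .
\]
We have $f_p=H_z(z)$ and $f_z=H_{zz}(z)(p-\delta(t-\tau)z)$. The linearization at $\bar V$ is therefore
\[
v_t+\tfrac12\sigma^2\tr v_{xx}+H_z\big(\delta(T-t)\mathbf e\big)\cdot v_x+h''(\delta(T-t))\,D(T-\tau,T-t)\,v_{x_1}(t,t,x)=0,
\]
with $v(\tau,T,\cdot)=\delta(T-\tau)\varphi$. It is solved by
\[
v(\tau,t,x):=\sum_\bk\alpha_\bk A_\bk(t)e^{\bk\cdot x}\bigg[\delta(T-\tau)+\bk_1\int_0^{T-t}D(T-\tau,l)\,h''(\delta(l))\,\omega_{\bk_1}(l)\,dl\bigg].
\]
Indeed, by \eqref{eq:omega}, the square bracket equals $\omega_{\bk_1}(T-t)$ when $\tau=t$, and the rest is direct substitution.

{\bf Step 3: The remainder.} Enlarge $L$ in \eqref{eq:geps} so that it exceeds $1$ and every $|\bk|$. Let $V^\epsilon$ solve \eqref{eq:EEHJB} with contract $g^\epsilon$. We apply \eqref{eq:weighted} three times.

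First, take $u=V^\epsilon$ and weight exponent $0$. Since $|f|\le C(1+|z|+|p|)$, the gradients $V^\epsilon_x$ are bounded uniformly in $\epsilon$. Thus only a bounded set of $(z,p)$ is relevant, and on it $f$ has bounded first and second derivatives. Second, take $u=V^\epsilon-\bar V$, exponent $L$ and $\zeta=0$. This gives $|V^\epsilon_x-\bar V_x|\le C\epsilon e^{L|x|}$. Third, take $u=V^\epsilon-\bar V-\epsilon v$ and exponent $2L$. By Taylor's formula and the preceding bound, we may use $\zeta=C\epsilon^2$. With \eqref{eq:geps}, we conclude that $|u|+|u_x|\le C\epsilon^2e^{2L|x|}$. It remains to set $\tau=t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rigid}}
Take $k$ and $\theta$ from Lemma~\ref{lem:omega}, and let $t:=T-\theta$.

{\bf Step 1: Proof of (i) and (iii).} The function $\chi(y):=\tanh(\epsilon y)/\epsilon$ satisfies
\[
|\chi(y)|\le|y|,\qquad|\chi(y)-y|\le\epsilon^2|y|^3,\qquad0<\chi'\le1,\qquad1-\chi'(y)\le\epsilon^2y^2 .
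\]
Let $\bk:=k$ if $d=1$ and $\bk:=(k,1)$ if $d=2$. Define
\[
\Psi(x):=\exp\sum_i\bk_i\chi(x_i),\qquad g^\epsilon(x):=\chi(x_1),\qquad\tilde g^\epsilon(x):=\chi(x_1)+\frac{\epsilon\Psi(x)}{1+\epsilon|k|\Psi(x)} .
\]
These contracts are in $C_b^3$, and $g^\epsilon<\tilde g^\epsilon$. As $w/(1+w)^2\le1/4$ for $w\ge0$, the derivative $\tilde g^\epsilon_{x_1}$ lies between $\frac34\chi'(x_1)$ and $\frac54\chi'(x_1)$. For $d=2$, also $0<\tilde g^\epsilon_{x_2}\le1/(4|k|)$. The bounds on $\chi$ give \eqref{eq:geps}, with $\varphi=0$ for $g^\epsilon$ and with $\varphi=e^{\bk\cdot x}$ for $\tilde g^\epsilon$. By Lemma~\ref{lem:var}, both $\tilde J^\epsilon(t,0)-J^\epsilon(t,0)$ for $d=1$ and $\tilde J^\epsilon_{x_2}(t,0)$ for $d=2$ equal
\[
\epsilon A_\bk(t)\,\omega_k(\theta)+O(\epsilon^2),
\]
which is negative for small $\epsilon$.

{\bf Step 2: Proof of (ii).} Choose $k'$ strictly between $0$ and $k$, so close to $0$ that $\omega_{k'}(\theta)>0$. Put $\varphi(x):=-e^{kx}/k-e^{k'x}/k'$ and
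\[
g^\epsilon(x):=\epsilon\varphi(0)+\int_0^x\exp\big(-\epsilon e^{ky}-\epsilon e^{k'y}-\epsilon^2y^2\big)\,dy .
\]
This contract is in $C_b^3$, and its derivative is strictly log-concave with values in $(0,1)$. It satisfies \eqref{eq:geps}, because $|e^{-w}-1+w|\le w^2/2$ for $w\ge0$. By Lemma~\ref{lem:var},
\[
Z^\epsilon(t,x)=\delta(\theta)+\epsilon\big(\alpha e^{kx}-\alpha'e^{k'x}\big)+O(\epsilon^2),
\]
where $\alpha:=-A_k(t)\omega_k(\theta)>0$ and $\alpha':=A_{k'}(t)\omega_{k'}(\theta)>0$. The function in parentheses tends to $0$ from below as $kx\to-\infty$, and to $+\infty$ as $kx\to+\infty$. So it has a negative minimum at some $x_0$, and strictly larger values at some $x_-<x_0$ and $x_+>x_0$. For small $\epsilon$, $Z^\epsilon(t,\cdot)$ is likewise larger at $x_\pm$ than at $x_0$.\qed

\section{Examples}\label{sec:ex}
Both applications in \cite{HYZ} use a discount function of the form $\delta(t)=w_1e^{-\beta_1t}+w_2e^{-\beta_2t}$, with positive weights summing to one and distinct positive rates. Taking Laplace transforms in \eqref{eq:nu} gives
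\begin{equation}\label{eq:two}
\rho=w_1\beta_1+w_2\beta_2,\qquad\nu(\theta)=w_1w_2(\beta_1-\beta_2)^2e^{-(w_1\beta_2+w_2\beta_1)\theta}>0 .
\end{equation}
The generalized hyperbolic functions $(1+\alpha t)^{-\beta}$, $\alpha,\beta>0$, are also regenerative, by Lemma~\ref{lem:nu} (ii).

\subsection{The Manager}
By \eqref{eq:two} and Theorem~\ref{thm:suff}, the manager in \cite[Section 5.1]{HYZ} never works less, on average, under an increasing contract than without one. This holds for all parameter values. Yet Theorem~\ref{thm:rigid} applies with the very parameters used there. Some raise makes one of her selves strictly worse off, and some contract with a bell-shaped derivative produces a dip in her effort. These contracts are perturbations of a linear one, and the effects may be small. We have not determined whether effort under the logistic contract itself is always single-peaked.

\subsection{The Retiree}
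In \cite[Section 5.2]{HYZ}, the state is log-wealth, the drift is a constant minus the withdrawal rate, and the running reward is bounded and nondecreasing in the state. The horizon is infinite. Mortality adds a constant to $\beta_1$ and $\beta_2$, so \eqref{eq:two} still applies. By Proposition~\ref{prop:ih}, in every bounded classical equilibrium the value is nondecreasing in wealth. Moreover, no self gains from an admissible plan whose mean withdrawal rate is everywhere at least the equilibrium rate. Both conclusions hold whether or not the discount rates exceed the threshold that \cite{HYZ} requires for the convergence of the PIA.

\end{document}
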